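\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\KU}{\mathrm{K}^{\mathsf{U}}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Sk}{\mathrm{S}}
\newcommand{\Dir}{\mathcal{E}}
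\newcommand{\Km}{K_{\mathrm{m}}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\Dyn}{\operatorname{Dyn}}
\newcommand{\Stat}{\operatorname{Stat}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Href}[1]{\textbf{H}\ref{#1}}

\title{On the speed-up of dynamic Hamiltonian Monte Carlo:\\
a quadratic limit attained by the No U-Turn Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic implementations of Hamiltonian Monte Carlo (HMC), such as the No U-Turn
Sampler (NUTS), let the number of leapfrog steps depend on the current position and
momentum. We determine how much this can save over optimally tuned static
implementations, in which it does not. First, we show that a black-box dynamic rule
which is exact for all smooth targets must satisfy a balance equation along orbits.
Second, we prove that on any target, if a balanced dynamic scheme reaches a fixed
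accuracy in $n$ iterations of mean cost $c$, then one explicit static scheme reaches a
comparable accuracy with $O(n^2c\log(2nc))$ gradient evaluations. The speed-up is
therefore at most quadratic. Finally, we show that NUTS attains this limit. For any
$\delta>0$ there are smooth two-dimensional targets, indexed by $L\to\infty$, on which
NUTS uses at most $L^{1+\delta}$ gradient evaluations, while static HMC needs
$L^{2-\delta}$ for every step size, every law of the number of steps and every balanced
index selection.
\end{abstract}

\section{Introduction}

The subject of this paper is the choice of the number of leapfrog steps in Hamiltonian
Monte Carlo (HMC). HMC \cite{duane,neal11} samples a density $\pi$ on $\R^d$ by drawing
a momentum, following a discretized Hamiltonian trajectory and moving to one of its
points. In a \emph{static} implementation the length of the trajectory is fixed, or is
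drawn independently of the state. In a \emph{dynamic} implementation it depends on the
trajectory itself.

The best known dynamic implementation is the No U-Turn Sampler (NUTS)
\cite{hg,betancourt}; others are described in \cite{aaps,gist}. Durmus, Gruffaz, Kailas,
Saksman and Vihola \cite{dgksv} gathered such algorithms into a single class. They gave a
sufficient condition for a member of the class to preserve $\pi$, and conditions for the
ergodicity and geometric ergodicity of NUTS. They also observed that the class is much
wider than the mixtures of ordinary HMC kernels.

This raises the question of what the wider class is worth. A dynamic rule spares the user
the search for a good trajectory length. Can it also do something that no choice of
length can do, and if so, how large is the gain? The mixing bounds known for NUTS
\cite{bo,oberdorster,gruffaz,bala} hold in regimes where the selected length is nearly
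deterministic, so that NUTS behaves like a static scheme. For multimodal targets,
Mangoubi, Pillai and Smith \cite{mps} showed that the flow of HMC through a bottleneck
grows at most linearly with the integration time, and expected similar bounds for NUTS.
To our knowledge, no polynomial advantage of NUTS over tuned static HMC at fixed
accuracy has been proved, and neither has any general limit on the advantage of a dynamic
scheme.

We prove both, with the same exponent. Our contributions are the following. First, we
prove a converse to the invariance criterion of \cite{dgksv}. If a rule sees the target
only through values and gradients along the orbit, and is exact for all smooth targets,
then it satisfies that criterion in summed form, which we call \emph{balance}
(Theorem~\ref{thm:necessity}). This identifies the class over which one should optimize.

Second, let $\Dyn_\varepsilon(\pi)$ and $\Stat_\varepsilon(\pi)$ be the least expected
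numbers of gradient evaluations with which balanced dynamic and static schemes estimate
all bounded expectations to accuracy $\varepsilon$. We show that
\begin{equation}\label{eq:main}
\Stat_{2\varepsilon}(\pi)\le C\varepsilon^{-4}\,\Dyn_\varepsilon(\pi)^2\,
\log\big(2\Dyn_\varepsilon(\pi)/\varepsilon\big)
\end{equation}
with a universal constant $C$, for every positive $\mathrm{C}^1$ density in every
dimension (Theorem~\ref{thm:simulation}). The dynamic scheme may be non-reversible and
may be designed with full knowledge of $\pi$. If it is reversible and its cost is counted
by its longest orbit, the gain is at most a constant factor.

Finally, we show that the exponent $2$ in \eqref{eq:main} is attained by NUTS, in the
form studied in \cite{dgksv}, on a Gaussian target with a periodic perturbation
(Theorem~\ref{thm:separation}). There NUTS stops early on almost every orbit and spends
its effort on the few orbits that travel far. A static scheme has to fix the length before
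it learns which kind of orbit it is on. The same example shows that the bound of
\cite{mps} fails for NUTS by a polynomial factor when the integration time is replaced by
its mean.

\paragraph*{Outline}
Section~\ref{sec:dynamic} recalls the framework, states the necessity of balance and
defines the cost. Section~\ref{sec:static} proves \eqref{eq:main}.
Section~\ref{sec:nuts} treats NUTS. The longer proofs are in the appendices.

All results concern the leapfrog algorithms themselves, not exact Hamiltonian flows.
Costs are measured from a stationary start. As in \cite{dgksv}, the mass matrix is the
identity for every scheme.

\subsection{Notation}

We write $[k:l]=\{k,\dots,l\}$ and $B_k=[0:2^k-1]$. The Euclidean norm is $|\cdot|$, and
$\|\cdot\|_1$, $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ refer to $\mathrm{L}^1(\pi)$ and
$\mathrm{L}^2(\pi)$. For a Markov kernel $\K$ preserving $\pi$ and its stationary chain
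$(Q_k)$, the Dirichlet form is
\[
\Dir_\K(f)=\langle f,f-\K f\rangle=\tfrac12\E\big[(f(Q_1)-f(Q_0))^2\big],
\]
and $\Gap(\K)=\inf_f\Dir_\K(f)/\|f-\pi(f)\|_2^2$. Test functions are bounded and Borel.
The space $\mathrm{C}_b^\infty$ consists of the bounded smooth functions with bounded
derivatives of all orders.

\section{Dynamic HMC algorithms and their cost}\label{sec:dynamic}

\subsection{General framework}

Let $\pi\propto e^{-U}$. Our only standing assumption is the following.

\begin{assumption}\label{hyp:c1}
$U:\R^d\to\R$ is continuously differentiable and $e^{-U}$ is integrable.
\end{assumption}

For $z=(q,p)$ let $H(z)=U(q)+|p|^2/2$, and let $\tpi\propto e^{-H}$ be the density of
$\pi\otimes\mathrm{N}(0,\mathrm{I}_d)$. For $h>0$ the leapfrog orbit
$z_j=(q_j,p_j)=\Phi_h^j(z)$, $j\in\Z$, is defined by $z_0=z$ and
\begin{equation}\label{eq:leapfrog}
q_{j+1}=q_j+hp_j-\tfrac{h^2}{2}g_j,\qquad p_{j+1}=p_j-\tfrac h2(g_j+g_{j+1}),
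\end{equation}
where $g_j=\nabla U(q_j)$. The map $\Phi_h$ is a composition of shears, so it preserves
Lebesgue measure. We abbreviate $w_j=\tpi(z_j)$, $w(B)=\sum_{j\in B}w_j$ and
$f_j=f(q_j)$; these are functions of $z$. The next definition is that of
\cite[Definition 1]{dgksv}, without a bound on the orbit length.

\begin{definition}\label{def:scheme}
A dynamic HMC scheme consists of a step size $h$, an orbit selection kernel
$\mathrm{P}_h(\cdot\mid z)$ on the finite subsets of $\Z$ containing $0$, and an index
selection kernel $\mathrm{Q}_h(\cdot\mid I,z)$ on $I$. From $q$, its Markov kernel $\K$
draws $p\sim\mathrm{N}(0,\mathrm{I}_d)$, then $I\sim\mathrm{P}_h(\cdot\mid z)$, then
$J\sim\mathrm{Q}_h(\cdot\mid I,z)$, and moves to $q_J$. The scheme is \emph{static} if
$\mathrm{P}_h(\cdot\mid z)$ does not depend on $z$.
\end{definition}

We use the same letter for a scheme and its kernel. Let $a_j(z)$ be the probability that
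$J=j$ given $z$. Choosing the direction of time by a fair coin changes neither the kernel
nor the law of the orbit length, and keeps a static scheme static. We may and do assume
\emph{time symmetry}: $a_j(q,p)=a_{-j}(q,-p)$. The scheme is \emph{balanced} if
\begin{equation}\label{eq:balance}
\sum_{j\in\Z}\tpi(z_{-j})\,a_j(z_{-j})=\tpi(z)\qquad\text{for almost every }z .
\end{equation}
This says that $z_J\sim\tpi$ when $z\sim\tpi$, and implies $\pi\K=\pi$. Summing the
condition of \cite[Proposition 2]{dgksv} over orbits gives \eqref{eq:balance}. In
particular NUTS is balanced. So is Metropolized HMC with a fixed or independently drawn
number $T$ of steps, which is static with $I=\{0,T\}$ or $\{0,-T\}$.

\subsection{Necessity of balance}\label{sec:necessity}

Balance is a statement about positions and momenta, whereas exactness only asks that the
law of the position be preserved. One could hope to build faster exact algorithms by
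letting the errors on different orbits cancel. We show that a general-purpose algorithm
cannot do this.

Given $z$ and any sequence $\xi=(\xi_j)_{j\in\Z}$ of \emph{jets}
$\xi_j=(u_j,g_j)\in\R\times\R^d$, equation \eqref{eq:leapfrog} defines a formal orbit
$(z_j)$. The shift and the reversal of the \emph{data} $(z,\xi)$ are
\[
\sigma^j(z,\xi)=\big(z_j,(\xi_{i+j})_i\big),\qquad
\varrho(q,p,\xi)=\big(q,-p,(\xi_{-i})_i\big).
\]
A \emph{black-box rule} with horizon $N$ is a probability vector $(a_j)_{|j|\le N}$ of
Borel functions of $(z,\xi_{-N},\dots,\xi_N)$. As above we assume
$a_j\circ\varrho=a_{-j}$. The rule is run on a potential $U$ by setting
$\xi_j=(U(q_j),\nabla U(q_j))$. With $w=\exp(-u_0-|p_0|^2/2)$, its \emph{defect} is
\[
\Gamma=\sum_{|j|\le N}(w\,a_j)\circ\sigma^{-j}-w ,
\]
a function of $(z,\xi_{-2N},\dots,\xi_{2N})$. Balance for $U$ means that $\Gamma$ vanishes
at the data generated by $U$ from almost every $z$.

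\begin{theorem}\label{thm:necessity}
Suppose that a black-box rule preserves $\pi\propto e^{-U}$ for every potential
$U=|\cdot|^2/2+\varphi$ with $\varphi\in\mathrm{C}_b^\infty$. Then $\Gamma=0$
Lebesgue-almost everywhere. Consequently the rule is balanced for every $U$ satisfying
\Href{hyp:c1} such that the $a_j$ are continuous at the data generated by $U$ from almost
every $z$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:necessity}.
\end{proof}

For kernels that move along the orbits of a given map, equations such as
\eqref{eq:balance} express invariance on the whole extended space; see \cite{orbital}.
Theorem~\ref{thm:necessity} assumes invariance of the marginal only.

\subsection{Cost of dynamic HMC}

For a balanced scheme $\K$ with stationary chain $(Q_k)$, put
\[
c(\K)=\E[\max I-\min I+1],\qquad
e_\K(n)=\sup_{\|f\|_\infty\le1}\E\Big|\frac1n\sum_{k=1}^nf(Q_k)-\pi(f)\Big| ,
\]
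and $\Cost_\varepsilon(\K)=c(\K)\inf\{n\ge1:e_\K(n)\le\varepsilon\}$. Let
$\Dyn_\varepsilon(\pi)$ be the infimum of $\Cost_\varepsilon$ over all balanced schemes,
with all step sizes, and $\Stat_\varepsilon(\pi)$ the infimum over the static ones.

The quantity $c(\K)$ counts the gradients along the selected orbit. It does not charge for
the work of selecting it, which only strengthens \eqref{eq:main}. For NUTS the true mean
number of gradient evaluations per iteration is at most $2c(\K)$, and for the static
schemes below it is at most $c(\K)$.

We briefly review earlier comparisons. Among static schemes, a random length can be much
better than a fixed one \cite{apers,br}, and \cite{br} compares different
state-independent laws through their Dirichlet forms. Livingstone et al.\
\cite{livingstone} showed that an idealized one-dimensional dynamic scheme is geometrically
ergodic on some heavy-tailed targets where ordinary HMC is not. That result concerns the
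tails and counts iterations rather than work. The square in \eqref{eq:main} recalls the
limit on acceleration by lifting \cite{clp,el}. A dynamic scheme is not a lift of a static
one, however, and in Section~\ref{sec:nuts} the full gain is achieved by a reversible
chain.

We bound $e_\K$ from above through a weak Poincar\'e inequality, a device developed for
MCMC in \cite{alpw}. The following form is sufficient.

\begin{lemma}\label{lem:average}
Let $\K$ be reversible for $\pi$ and let $a>0$, $b\ge0$. If
$\|g-\pi(g)\|_1\le a\,\Dir_\K(g)^{1/2}+b$ whenever $\|g\|_\infty\le1$, then
$e_\K(m)\le b+2(a^2/m)^{1/4}$ for all $m\ge1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:average}.
\end{proof}

\section{Static simulation of dynamic HMC}\label{sec:static}

Let $\M_N$ be multinomial HMC with $N$ points \cite{neal94,betancourt}. Its orbit $I$ is
uniform among the $N$ intervals of $N$ integers that contain $0$, and it selects $j\in I$
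with probability $w_j/w(I)$. It is static, and it is balanced because
$w_0a_j(z)=w_ja_{-j}(z_j)$. For $\ell\ge1$ define
\[
\Sk_\ell=\sum_{k=1}^\ell2^{-k}\M_{2^k}+2^{-\ell}\M_1,\qquad\text{so that}\quad
c(\Sk_\ell)\le\ell+1 .
\]
This static scheme gives the same expected work to every scale, in the manner of the
universal restart strategy of \cite{luby}.

\begin{theorem}\label{thm:simulation}
Assume \Href{hyp:c1}. Let $\K$ be a balanced scheme with $c=c(\K)<\infty$ and
$e_\K(n)\le\varepsilon$, where $\varepsilon\in(0,1)$. The following hold, with the static
schemes run at the step size of $\K$.
\begin{enumerate}[label=(\alph*),wide,labelindent=0pt]
\item If $2^\ell\ge8nc/\varepsilon$, then $e_{\Sk_\ell}(m)\le2\varepsilon$ for all
$m\ge6000\,\varepsilon^{-4}n^2c$. In particular \eqref{eq:main} holds.
\item If $\K$ is reversible and $N\ge1$ is an integer with
$\P(|J|>N)\le\varepsilon^2/n$ at stationarity, then $e_{\M_{2N}}(m)\le4\varepsilon$ for
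all $m\ge128\,\varepsilon^{-4}n$.
\end{enumerate}
\end{theorem}

By (b), a reversible dynamic scheme can gain more than a constant only if its orbits are
sometimes much longer than their mean. Taking $N=\lceil nc/\varepsilon^2\rceil$ in (b)
removes the logarithm from (a) in the reversible case.

The proof uses the following quantity. For a finite $B\subset\Z$ let
\begin{equation}\label{eq:D}
D_B(z)=\min_{t\in\R}\sum_{j\in B}w_j(f_j-t)^2
=\sum_{j\in B}w_jf_j^2-\frac1{w(B)}\Big(\sum_{j\in B}w_jf_j\Big)^2 .
\end{equation}
Take $B=[0:N-1]$. Using the left end of the orbit as variable of integration gives
\[
\langle f,\M_Nf'\rangle=\frac1N\int\frac1{w(B)}\Big(\sum_{j\in B}w_jf_j\Big)
\Big(\sum_{j\in B}w_jf'_j\Big)\dd z,\qquad
\|f\|_2^2=\frac1N\int\sum_{j\in B}w_jf_j^2\dd z .
\]
Hence $\M_N$ and $\Sk_\ell$ are reversible and positive semidefinite, and
$\Dir_{\M_N}(f)=N^{-1}\int D_B\dd z$.

\begin{proposition}\label{prop:comparison}
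Assume \Href{hyp:c1}. Let $\K$ be balanced, $z\sim\tpi$, and $\Delta f=f(q_J)-f(q_0)$. For
all $N\ge1$,
\begin{equation}\label{eq:L2}
\E\big[(1-|J|/N)_+(\Delta f)^2\big]\le4\,\Dir_{\M_N}(f).
\end{equation}
If $\|f\|_\infty\le1$, then for all $\ell\ge1$,
\begin{equation}\label{eq:L1}
\E|\Delta f|\le\Big(\tfrac{64}3\,c(\K)\,\Dir_{\Sk_\ell}(f)\Big)^{1/2}+4\,c(\K)\,2^{-\ell}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\phi_{ik}=w_ia_{k-i}(z_i)$ be the flow from $z_i$ to $z_k$. We have
$\sum_k\phi_{ik}=w_i$, and $\sum_i\phi_{ik}=w_k$ almost everywhere by \eqref{eq:balance}.
Let $B=[0:N-1]$ and let $t$ be the minimizer in \eqref{eq:D}. Then
\[
\sum_{i,k\in B}\phi_{ik}(f_i-f_k)^2
\le2\sum_{i,k\in B}\phi_{ik}\big[(f_i-t)^2+(f_k-t)^2\big]\le4D_B .
\]
The integral of the term $(i,k)$ on the left is $\E[(\Delta f)^2;J=k-i]$, and there are
$(N-|j|)_+$ pairs with $k-i=j$. This proves \eqref{eq:L2}.

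Let $\mathsf{E}=\{1\le|J|\le2^{\ell-1}\}$. On $\mathsf{E}$ there is $k\in[1:\ell]$ with
$|J|/2^k\in(1/4,1/2]$, and then $2^{-k}(1-|J|/2^k)\ge3/(16|J|)$. Summing \eqref{eq:L2}
over $N=2^k$ with weights $2^{-k}$ yields
\[
\E\big[(\Delta f)^2/|J|;\mathsf{E}\big]\le\tfrac{64}3\,\Dir_{\Sk_\ell}(f).
\]
Since $\E|J|\le c(\K)$, the Cauchy--Schwarz inequality bounds $\E[|\Delta f|;\mathsf{E}]$ by
the first term of \eqref{eq:L1}. The remainder is at most
$2\P(|J|>2^{\ell-1})\le4c(\K)2^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Let $\|g\|_\infty\le1$. Comparing $g(Q_0)$ with the ergodic average gives
\begin{equation}\label{eq:triangle}
\|g-\pi(g)\|_1\le e_\K(n)+\max_{k\le n}\E|g(Q_k)-g(Q_0)|\le e_\K(n)+n\,\E|\Delta g| .
\end{equation}

(a) By \eqref{eq:L1} and \eqref{eq:triangle}, Lemma~\ref{lem:average} applies to $\Sk_\ell$
with $a^2=64n^2c/3$ and $b=3\varepsilon/2$. For the stated $m$ we have
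$2(a^2/m)^{1/4}\le\varepsilon/2$. Choosing the least $\ell$ and $m$, and using
$n^2c\le(nc)^2$, gives \eqref{eq:main}.

(b) Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
$\E(g(Q_k)-g(Q_0))^2\le k\,\E(\Delta g)^2$. By \eqref{eq:L2},
$\E(\Delta g)^2\le8\Dir_{\M_{2N}}(g)+4\varepsilon^2/n$. The first inequality in
\eqref{eq:triangle} shows that Lemma~\ref{lem:average} applies to $\M_{2N}$ with $a^2=8n$
and $b=3\varepsilon$.
\end{proof}

The same comparison has two consequences for spectral gaps. The second says that
$\Sk_\ell$, which needs only an upper bound on the length, is within a logarithmic factor of
the best randomized HMC on every target.

\begin{corollary}\label{cor:gap}
Assume \Href{hyp:c1} and fix $h$.
\begin{enumerate}[label=(\alph*),wide,labelindent=0pt]
\item If $\K$ is balanced and $|J|\le N$, then $\Dir_\K\le4\Dir_{\M_{2N}}$, and so
$\Gap(\M_{2N})\ge\Gap(\K)/4$.
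\item Let $\K=\sum_{N\le2^{\ell-1}}\varpi_N\K_N$ be a mixture of balanced schemes, where the
orbits of $\K_N$ satisfy $\max I-\min I+1=N$. Then
\[
\frac{\Gap(\Sk_\ell)}{c(\Sk_\ell)}\ge\frac1{16(\ell+1)}\,\frac{\Gap(\K)}{c(\K)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from \eqref{eq:L2}. For (b), choose $k\le\ell$ with $2N\le2^k<4N$. Then
$\Dir_{\K_N}\le4\Dir_{\M_{2^k}}\le16N\Dir_{\Sk_\ell}$, and we sum over $N$.
\end{proof}

\begin{remark}\label{rem:extensions}
Theorem~\ref{thm:simulation}(a) has a version for mixing from a warm start. Suppose that
$\|\K^nf-\pi(f)\|_1\le\varepsilon$ whenever $\|f\|_\infty\le1$. Then \eqref{eq:triangle}
holds with $\varepsilon$ in place of $e_\K(n)$. Apply it to $g=\Sk_\ell^mf$, for which
$\Dir_{\Sk_\ell}(g)\le1/(2\mathrm{e}m)$ by positivity. This gives
$\|\Sk_\ell^mf-\pi(f)\|_1\le2\varepsilon$ for $m\ge16\varepsilon^{-2}n^2c$.

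The proof of (a) does not use the Markov property of $(Q_k)$ either. It applies to any
stationary process in which the position changes only by moves $z\mapsto z_J$ whose two
ends have law $\tpi$ up to the sign of the momentum. This includes partial momentum
refreshment and look-ahead HMC \cite{neal11,lookahead}.
\end{remark}

\section{NUTS and its quadratic speed-up}\label{sec:nuts}

\subsection{The NUTS algorithm}

We recall the algorithm of \cite[Section 3]{dgksv}. An interval $[a:b]$ with $a<b$ makes a
\emph{U-turn} if $p_a^\top(q_b-q_a)<0$ or $p_b^\top(q_b-q_a)<0$. An interval of $2^k$
integers is \emph{admissible} if none of the proper subintervals obtained from it by
repeated bisection makes a U-turn. Pairs are admissible, and so are the halves of an
admissible interval.

Starting from $I_0=\{0\}$, obtain $I_{k+1}$ by doubling $I_k$ to the left or to the right
according to a fair coin. The orbit $I$ is the largest admissible interval among
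$I_1,\dots,I_{\Km}$, where $\Km\ge1$ is the maximal depth. The index is drawn from
$\mathrm{q}_I(0,\cdot)$, where the biased progressive kernel $\mathrm{q}_B$ is the identity
if $B$ is a singleton and otherwise, for $i$ in one half $B'$ of $B$ and $B''=B\setminus B'$,
\begin{equation}\label{eq:bps}
\mathrm{q}_B(i,j)=R\,\frac{w_j}{w(B'')}\1_{B''}(j)+(1-R)\,\mathrm{q}_{B'}(i,j),\qquad
R=1\wedge\frac{w(B'')}{w(B')} .
\end{equation}
The resulting scheme $\KU_h$ is balanced \cite[Propositions 5 and 6]{dgksv}.

The next result lets us credit NUTS with every admissible interval, whatever happens at
later doublings. It builds on the projection structure of multinomial selection, which is
used in \cite{bala} to prove positivity.

\begin{proposition}\label{prop:dirichlet}
Assume \Href{hyp:c1}. The kernel $\KU_h$ is reversible, and for every $k\in[1:\Km]$,
\[
\Dir_{\KU_h}(f)\ge F_k:=2^{-k}\int\1\{B_k\text{ is admissible}\}\,D_{B_k}(z)\dd z .
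\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dirichlet}.
\end{proof}

\subsection{Separation from static HMC}

Fix $d\ge2$, $\alpha\in(0,1]$ and $\eta\in(0,1/20)$. Fix also a smooth, even, $2$-periodic
function $W$ which is nondecreasing on $[0,1]$ and satisfies $W(x)=x^2/2$ for
$|x|\le1-\eta$ and $W(1)\le1/2$. We consider the following targets as $L\to\infty$.

\begin{assumption}[$L$]\label{hyp:crate}
With $q=(x,y)\in\R\times\R^{d-1}$, $\beta=2\alpha\log L$ and $\omega=L^{2\eta}$,
\[
U(x,y)=\beta W(x)+\frac{x^2}{2L^2}+\frac{\omega^2|y|^2}2 .
\]
\end{assumption}

This is a smooth bounded perturbation of a Gaussian potential. The mass is spread over
about $L$ wells, separated by barriers of height close to $\alpha\log L$. The coordinate $y$
limits the step size: the leapfrog scheme is unstable for $h>2/\omega$. We run NUTS with
\begin{equation}\label{eq:parameters}
h\in[1/(2\omega),1/\omega],\qquad\Km=\lceil(1+3\eta)\log_2L\rceil .
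\end{equation}

\begin{theorem}\label{thm:separation}
Assume \Href{hyp:crate}$(L)$ and let $\varepsilon\in(0,1/2]$. The following hold for all
large $L$.
\begin{enumerate}[label=(\alph*),wide,labelindent=0pt]
\item For all step sizes in \eqref{eq:parameters}, except a proportion tending to $0$ as
$L\to\infty$,
\[
e_{\KU_h}\big(\lceil L^{\alpha+10\eta}\rceil\big)\le\varepsilon,\qquad
c(\KU_h)\le3L^{1-\alpha+7\eta},\qquad\Cost_\varepsilon(\KU_h)\le L^{1+18\eta}.
\]
\item Every balanced static scheme $\K$, with any step size $h>0$, satisfies
\[
\Cost_{1/2}(\K)\ge L^{1+\alpha-5\eta}.
\]
If $d\ge1+4/\eta$, so does every mixture of such schemes over different step sizes.
\end{enumerate}
\end{theorem}

With $\alpha=1$ and $\eta$ small, this shows that the exponent $2$ in \eqref{eq:main} cannot
be lowered, even in dimension two. For general $\alpha$, NUTS has $n\approx L^\alpha$ and
$c\approx L^{1-\alpha}$, and the static cost is at least about $L^{1+\alpha}=n^2c$. So the
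bound $n^2c$ of Theorem~\ref{thm:simulation} is sharp, up to arbitrarily small powers, however
the work is divided between the number and the length of iterations.

The theorem follows from the next three propositions, which are proved in
Appendix~\ref{app:nuts}. In each we assume \Href{hyp:crate}$(L)$ with $L$ large.

\begin{proposition}\label{prop:lower}
If $\K$ is as in Theorem~\ref{thm:separation}(b) and $e_\K(n)\le1/2$, then
$n\,c(\K)\ge L^{1+\alpha-4\eta}/40$.
\end{proposition}

\begin{proposition}\label{prop:cost}
For all step sizes in \eqref{eq:parameters}, except a proportion tending to $0$, we have
$c(\KU_h)\le3L^{1-\alpha+7\eta}$.
\end{proposition}

\begin{proposition}\label{prop:poincare}
There is $\zeta_L\to0$ such that, for all step sizes in \eqref{eq:parameters} and
$\|f\|_\infty\le1$,
\[
\|f-\pi(f)\|_1\le\big(L^{\alpha+9\eta}\,\Dir_{\KU_h}(f)\big)^{1/2}+\zeta_L .
\]
\end{proposition}

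\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Lemma~\ref{lem:average} and Proposition~\ref{prop:poincare} give
$e_{\KU_h}(\lceil L^{\alpha+10\eta}\rceil)\le\zeta_L+2L^{-\eta/4}$. Together with
Proposition~\ref{prop:cost} this proves (a). Part (b) follows from
Proposition~\ref{prop:lower}.
\end{proof}

Let us compare with \cite[Corollary 2]{mps}. It states that for ideal HMC with integration
time $T$, the stationary flow out of a smooth set $\mathsf{S}$ is at most
$(T/2)\int_{\partial\mathsf{S}}\pi$. Take $\alpha=1$ and $\mathsf{S}=\{x<1\}$. By
\eqref{eq:normalization} below, $\int_{\partial\mathsf{S}}\pi\le L^{-2+2\eta}$. With $T$
the mean integration time of NUTS, the bound would thus be at most $L^{-2+10\eta}$. But
Proposition~\ref{prop:poincare} shows that the flow $\Dir_{\KU_h}(\1_\mathsf{S})$ is at
least $L^{-1-10\eta}$. The bound that does hold for all balanced schemes is
\eqref{eq:L1}, which involves the square root of a static flow.

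\begin{remark}
Theorem~\ref{thm:separation} is a statement about the largest possible gain, not the typical
one. The maximal depth is matched to $L$, and we do not bound the cost of NUTS without it.
We also make no claim against static HMC with a different mass matrix, which could remove
the constraint that $y$ puts on the step size.
\end{remark}

\appendix

\section{Proofs of Section~\ref{sec:dynamic}}

\subsection{Proof of Theorem~\ref{thm:necessity}}\label{app:necessity}

We test the rule on random potentials whose jets at distinct points are nearly independent,
and then vary the law of the jets.

We use the following consequences of \eqref{eq:leapfrog} for formal orbits. For $i\ne0$, the
position $q_i$ depends only on $z$ and on the jets $\xi_l$ with $l$ between $0$ (included) and
$i$ (excluded). For fixed $\xi$, both $q_i-q_0-ihp_0$ and $p_i-p_0$ are constant in $z$. The
maps $\sigma^j$ and $\varrho$ preserve Lebesgue measure, $\varrho$ exchanges $(q_i,\xi_i)$
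with $(q_{-i},\xi_{-i})$, and $\Gamma\circ\varrho=\Gamma$. Finally,
\begin{equation}\label{eq:second}
h^2g_i=2q_i-q_{i-1}-q_{i+1}.
\end{equation}

Call $\nu:\R^d\times\R^{1+d}\to\R_{\ge0}$ a \emph{jet law} if it is continuous and, for some
$B$, each $\nu(x,\cdot)$ is a probability density supported within distance $B$ of
$(|x|^2/2,x)$. For jet laws $\nu_i$, integers $a,b\ge0$ and fixed $z$, the product
$\prod_{i=-a}^b\nu_i(q_i,\xi_i)$ is a probability density in $(\xi_{-a},\dots,\xi_b)$:
integrate from the ends inwards. Moreover $\Gamma$ is integrable against
$\prod_{|i|\le2N}\nu_i(q_i,\xi_i)\dd z\dd\xi$. Indeed, after a shift each of its terms is
bounded by $w$, and $w\le e^{B-|z|^2/2}$ on the support.

\begin{lemma}\label{lem:noise}
For every jet law $\nu$ and every bounded Borel function $F$,
\begin{equation}\label{eq:noise}
\int F(q_0,\xi_0)\,\Gamma\prod_{|i|\le2N}\nu(q_i,\xi_i)\dd z\dd\xi=0 .
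\end{equation}
\end{lemma}
\begin{proof}
Tile $\R^d$ by cubes of side $t=2^{-k}$. The \emph{core} of a cube is the concentric cube of
side $t(1-t)$. For each centre $x$, draw $(u_x,g_x)$ independently so that
$(u_x+|x|^2/2,g_x+x)$ has density $\nu(x,\cdot)$. Put
\[
\varphi(q)=\sum_x\chi(q-x)\big(u_x+g_x^\top(q-x)\big),
\]
where $\chi$ is a smooth $[0,1]$-valued function supported inside the cube centred at $0$ and
equal to $1$ near its core. Then $\varphi\in\mathrm{C}_b^\infty$ and
$|\varphi|\le B':=B(1+\sqrt d)$.

Let $z$ be an independent standard Gaussian vector, with density $\rho$, and let $\xi$ be the
jets generated by $U=|\cdot|^2/2+\varphi$. Apply invariance, for each realization of $U$, to
the test function $q\mapsto F(q,U(q),\nabla U(q))$. We obtain
\begin{equation}\label{eq:prelimit}
\E\Big[e^{|q_0|^2/2-u_0}\sum_ja_j\,\big(F(q_j,\xi_j)-F(q_0,\xi_0)\big)\Big]=0 .
\end{equation}

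Consider the event that $q_{-N},\dots,q_N$ lie in the cores of distinct cubes, with centres
$x_i$. Revealing the jets outwards from $0$ shows that on this event
$(z,\xi_{-N},\dots,\xi_N)$ has the density
\[
\rho(z)\prod_{|i|\le N}\nu\Big(x_i,\big(u_i+\tfrac12|x_i|^2-\tfrac12|q_i|^2
-(g_i-q_i)^\top(q_i-x_i),\ g_i+x_i-q_i\big)\Big).
\]
For almost all data the $q_i$ are distinct and, by the Borel--Cantelli lemma, lie in cores for
all large $k$. These subprobability densities therefore converge almost everywhere to the
probability density $\rho(z)\prod_{|i|\le N}\nu(q_i,\xi_i)$. By Scheff\'e's lemma the law of
the data converges in total variation. All these laws are carried by
$\{|u_0-|q_0|^2/2|\le B'\}$, where the integrand in \eqref{eq:prelimit} is bounded. Hence
\[
\sum_j\int w\,a_j\,\big(F(q_j,\xi_j)-F(q_0,\xi_0)\big)\prod_{|i|\le N}\nu(q_i,\xi_i)\dd z\dd\xi=0 .
\]
Change variables by $\sigma^{-j}$ in the term containing $F(q_j,\xi_j)$, and insert the missing
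outer factors $\nu(q_i,\xi_i)$, which integrate to one. This gives \eqref{eq:noise}.
\end{proof}

\begin{lemma}\label{lem:peeling}
$\Gamma$ agrees almost everywhere with a function of $(z,\xi_0)$.
\end{lemma}
\begin{proof}
We use a decomposition of Hoeffding type \cite{hoeffding}. Fix a jet law $\nu^0$. For
$a,b\in[0:2N]$ let $G_{a,b}$ be the integral of $\Gamma$ against
$\prod\nu^0(q_i,\xi_i)\dd\xi_i$, the product being over $i\in[-2N:2N]\setminus[-a:b]$. Set
$G_{a,b}=0$ if $a$ or $b$ equals $-1$, and
\[
\Gamma_{a,b}=G_{a,b}-G_{a-1,b}-G_{a,b-1}+G_{a-1,b-1}.
\]
Then $\Gamma=\sum_{a,b}\Gamma_{a,b}$ and $\Gamma_{b,a}=\Gamma_{a,b}\circ\varrho$. The function
$\Gamma_{a,b}$ is locally bounded and depends only on $(z,\xi_{-a},\dots,\xi_b)$. If $b\ge1$ it
has mean zero in $\xi_b$ under $\nu^0(q_b,\cdot)$, and likewise in $\xi_{-a}$ if $a\ge1$.

Suppose that $\Gamma_{a,b}$ is not almost everywhere zero, where $m=a+b\ge1$ is maximal with this
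property. We derive a contradiction. Write $\Lambda=[-a:b]\setminus\{0\}$.

\emph{Generic points.} Consider data $(z^*,\xi^*_{-a},\dots,\xi^*_b)$ together with extra jets
$(\xi_l^\circ)_{l\in\Lambda}$. Call this point generic if the positions $q^*_l$ are distinct and
if, for distinct $l,l',l''\in[-a:b]$,
\begin{gather*}
h^2g_l^*=2q_l^*-q^*_{l'}-q^*_{l''}\quad\text{only when }\{l',l''\}=\{l-1,l+1\},\\
h^2g_l^\circ\ne2q_l^*-q^*_{l'}-q^*_{l''}\quad\text{when }l\in\Lambda .
\end{gather*}
By \eqref{eq:leapfrog} and \eqref{eq:second}, the positions $q^*_l$, the values $u^*_l$ and the
two end gradients $g^*_{-a},g^*_b$ are linear coordinates for the data. So the non-generic points
form a finite union of proper subspaces.

\emph{Varying the jet law.} Fix a generic point. Let $\gamma_0$ be continuous and supported near
$(q_0^*,\xi_0^*)$. For $l\in\Lambda$ let $\gamma_l$ be continuous and supported near
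$(q_l^*,\xi_l^*,\xi_l^\circ)$, and put
\[
\delta_l(x,\xi)=\int\gamma_l(x,\xi,\xi')\dd\xi'-\int\gamma_l(x,\xi',\xi)\dd\xi' .
\]
Take a jet law $\nu^1$ that is positive on the supports of $\gamma_0$ and the $\delta_l$. Then
$\nu=\nu^1+\sum_lt_l\delta_l$ is a jet law for small real $t_l$. With $F=\gamma_0/\nu^1$ we have
$F\nu=\gamma_0$, since the $q_l^*$ are distinct. The left side of \eqref{eq:noise} equals
\[
\sum_{a'+b'\le m}\int\gamma_0(q_0,\xi_0)\,\Gamma_{a',b'}
\prod_{i\in[-a':b']\setminus\{0\}}\nu(q_i,\xi_i)\dd z\dd\xi ,
\]
a polynomial in the $m$ variables $t_l$. Its coefficient of $\prod_lt_l$ must vanish:
\begin{equation}\label{eq:top}
\sum_{a'+b'=m}\ \sum_\tau\int\gamma_0(q_0,\xi_0)\,\Gamma_{a',b'}
\prod_{i\in[-a':b']\setminus\{0\}}\delta_{\tau(i)}(q_i,\xi_i)\dd z\dd\xi=0 .
\end{equation}
Here $\tau$ ranges over the bijections $[-a':b']\to[-a:b]$ with $\tau(0)=0$.

At an interior index $i$ of $[-a':b']$ the data obey \eqref{eq:second}. If the neighbourhoods are
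small enough, genericity shows that a term of \eqref{eq:top} vanishes unless
$\{\tau(i-1),\tau(i+1)\}=\{\tau(i)-1,\tau(i)+1\}$ for every interior $i$. It also shows that at an
interior $i\ne0$ the second part of $\delta_{\tau(i)}$ does not contribute. Only $\tau(i)\equiv i$
and $\tau(i)\equiv-i$ remain, and these two terms are equal by reversal.

For $l\ne0$ let $\Delta_l$ subtract from a function its value with $\xi_l$ replaced by $\xi'_l$,
and let $\Delta_0$ be the identity. The positions $q_{-a},\dots,q_b$ do not depend on an end jet
with nonzero index. So \eqref{eq:top} becomes
\[
\int\gamma_0(q_0,\xi_0)\prod_{l\in\Lambda}\gamma_l(q_l,\xi_l,\xi_l')\;
\Delta_{-a}\Delta_b\Gamma_{a,b}\dd z\dd\xi\dd\xi'=0 .
\]
The arguments of the $\gamma_l$ together form an injective linear image of $(z,\xi,\xi')$, and
product test functions determine a signed measure. Hence $\Delta_{-a}\Delta_b\Gamma_{a,b}=0$
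almost everywhere near every generic point, and thus almost everywhere. Integrate the primed end
jets against $\nu^0$. By the mean zero property only $\Gamma_{a,b}$ survives, so
$\Gamma_{a,b}=0$ almost everywhere, a contradiction.
\end{proof}

We can now conclude. Since $wa_0\le w$, we have $\Gamma\le\sum_{0<|j|\le N}e^{-u_j}$. By
Lemma~\ref{lem:peeling}, $\Gamma$ does not depend on these $u_j$, which can be taken arbitrarily
large. So $\Gamma\le0$ almost everywhere. Now use \eqref{eq:noise} with $F=1$. Since a jet law can
be chosen positive on any compact set, $\Gamma=0$ almost everywhere.

Under the continuity assumption, for almost every $z$ the rule is continuous at the data generated
from each $z_j$, because $\Phi_h$ preserves null sets. Then $\Gamma$ is continuous at the data
generated from $z$. As it vanishes on a dense set, it vanishes there. \qed

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

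Let $\|f\|_\infty\le1$ and $t>0$. Put $g=\sum_{k\ge0}t^k(1+t)^{-k-1}\K^kf$, so that
$\|g\|_\infty\le1$, $\pi(g)=\pi(f)$ and $f=g+t(g-\K g)$. By the spectral theorem,
$\Dir_\K(g)\le\sup_{s\ge0}s/(1+ts)^2=1/(4t)$. The mean absolute error of the ergodic average of
$g$ is therefore at most $\|g-\pi(g)\|_1\le b+a/(2\sqrt t)$.

For $\lambda\in[-1,1)$ we have $m^{-1}\sum_{i,j=1}^m\lambda^{|i-j|}\le2/(1-\lambda)$: the left side
is at most $(1+\lambda)/(1-\lambda)$ if $\lambda\ge0$ and at most $1$ otherwise. Hence the ergodic
average of $g-\K g$ has second moment at most $2\Dir_\K(g)/m\le1/(2tm)$. Altogether
$e_\K(m)\le b+a/(2\sqrt t)+\sqrt{t/(2m)}$, and we take $t=a\sqrt m$. \qed

\section{Proofs of Section~\ref{sec:nuts}}\label{app:nuts}

\subsection{Proof of Proposition~\ref{prop:dirichlet}}\label{app:dirichlet}

Let $\chi(B)$ indicate that $B$ is admissible. For $k<\Km$ the probability that $I=B_k$, given
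$z$, is
\[
P_k(z)=2^{-k}\big[\chi(B_k)-\tfrac12\chi(B_{k+1})-\tfrac12\chi(B_{k+1}-2^k)\big],
\]
and $P_{\Km}(z)=2^{-\Km}\chi(B_{\Km})$. For $i\in B_k$, this is also the probability of the orbit
$B_k-i$ from $z_i$. Integrating over the left end of the orbit gives
\[
\langle f,\KU_hf'\rangle=\sum_{k=1}^{\Km}\int P_k(z)\sum_{i,j\in B_k}w_i\,\mathrm{q}_{B_k}(i,j)f_if'_j\dd z,
\qquad\|f\|_2^2=\sum_{k=1}^{\Km}\int P_k(z)\sum_{i\in B_k}w_if_i^2\dd z .
\]
By induction from \eqref{eq:bps}, $w_i\mathrm{q}_B(i,j)$ is symmetric; see also
\cite[Proposition 6]{dgksv}. Thus $\KU_h$ is reversible.

Next we claim that
\begin{equation}\label{eq:antithetic}
\sum_{i,j\in B}w_i\,\mathrm{q}_B(i,j)f_if_j\le\frac1{w(B)}\Big(\sum_{i\in B}w_if_i\Big)^2 .
\end{equation}
This is an equality for singletons. Otherwise let the halves of $B$ have weights $w'\ge w''$, and
let $m',m''$ be the weighted means of $f$ on them. By \eqref{eq:bps} and induction, the left side
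is at most
\[
2w''m'm''+(w'-w'')m'^2=\frac{(w'm'+w''m'')^2-w''^2(m'-m'')^2}{w'+w''},
\]
which proves \eqref{eq:antithetic}. Consequently
\[
\Dir_{\KU_h}(f)\ge\sum_{l=k}^{\Km}\int P_l\,D_{B_l}\dd z=\sum_{l=k}^{\Km}(F_l-F'_{l+1}),
\]
where $F'_{\Km+1}=0$ and, after a shift in one term,
\[
F'_{l+1}=2^{-l-1}\int\chi(B_{l+1})\,(D_{B_l}+D_{B_l+2^l})\dd z\qquad(l<\Km).
\]
The first expression in \eqref{eq:D} shows that $D_{B_l}+D_{B_l+2^l}\le D_{B_{l+1}}$. So
$F'_{l+1}\le F_{l+1}$ for $l<\Km$, and the sum is at least $F_k$. \qed

\subsection{Leapfrog orbits under \Href{hyp:crate}$(L)$}

From now on $L$ is large. Constants and $o(1)$ terms may depend on $d,\alpha,\eta,W$, but not on
$h$, $f$ or the scheme. Write $V(x)=\beta W(x)+x^2/(2L^2)$, $p=(v,r)\in\R\times\R^{d-1}$, and
\[
H_x=V(x)+v^2/2,\qquad H_y=(\omega^2|y|^2+|r|^2)/2,\qquad H=H_x+H_y .
\]
The leapfrog map acts separately on $(x,v)$ and $(y,r)$. Since $W(x)\ge x^2/4$ on $[-1,1]$ and
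$W(x)=x^2/2$ near $0$, summing over periods gives
\begin{equation}\label{eq:normalization}
\int e^{-V}\dd x\asymp\frac L{\sqrt\beta},\qquad
Z:=\int e^{-H}\dd z=L^{1+o(1)}\omega^{-(d-1)} .
\end{equation}
Also $\int e^{-H_x/\beta}\dd x\dd v\le C\beta L$. Markov's inequality for $e^{(1-1/\beta)H_x}$
therefore gives, for fixed $\kappa>0$,
\begin{equation}\label{eq:tail}
\tpi(H_x\ge\kappa\log L)\le L^{-\kappa+o(1)} .
\end{equation}

On $|x-2i|\le1-\eta$ the function $V$ is quadratic, with second derivative
$\lambda^2=\beta+L^{-2}$ and centre $\bar x_i=2i\beta/\lambda^2$. For $|i|\le\beta L$ we have
$|\bar x_i-2i|\le2/L$. For such $i$ and $h\le L^{-\eta}$ put
\[
\mathsf{T}_i=\Big\{z:(x-\bar x_i)^2+\frac{v^2}{\lambda^2(1-h^2\lambda^2/4)}\le(1-2\eta)^2\Big\},
\qquad\mathsf{T}=\bigcup_{|i|\le\beta L}\mathsf{T}_i .
\]

\begin{lemma}\label{lem:trap}
Let $h\le L^{-\eta}$. An orbit started in $\mathsf{T}_i$ stays in
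$\mathsf{T}_i\subset\{|x-2i|\le1-\eta\}$ for all $j\in\Z$. Moreover
$\tpi(\mathsf{T}^c)\le L^{-\alpha+4\eta}$.
\end{lemma}
\begin{proof}
The quadratic form defining $\mathsf{T}_i$ is conserved by the leapfrog map of the quadratic
potential, and that potential agrees with $V$ near the projection of $\mathsf{T}_i$. This gives the
first claim. Let $z\notin\mathsf{T}$ and let $2i$ be the even integer nearest to $x$. If
$|x|\ge\beta L$, then $H_x\ge\beta^2/2$. If $|x-2i|>1-\eta$, then $H_x\ge\beta(1-\eta)^2/2$.
Otherwise
\[
H_x\ge\tfrac12\big(\beta(x-2i)^2+v^2\big)\ge(1-o(1))\,\beta(1-2\eta)^2/2 .
\]
As $\beta/2=\alpha\log L$ and $\alpha(1-2\eta)^2>\alpha-4\eta$, the second claim follows from
\eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $h\le L^{-\eta}$, $H_x(z)\le4\log L$ and $|j|h\le L^2$. Then $|H_x(z_j)-H_x(z)|\le1$ and
$h|V'(x_j)|=o(1)$. In particular $|x_{j\pm1}-x_j|\le3h\sqrt{\log L}$.
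\end{lemma}
\begin{proof}
In the variables $(x,\hat v)=(x,v/\sqrt\beta)$ we have the leapfrog map $\hat\Phi_\tau$ for
$\hat H=\hat V(x)+\hat v^2/2$, where $\hat V=V/\beta$ and $\tau=h\sqrt\beta$. On
$\{\hat H\le2/\alpha+1\}$ and its unit neighbourhood, $\hat v$ and each derivative of $\hat V$ of
order at least one are bounded uniformly in $L$.

We use the modified Hamiltonian of the leapfrog scheme \cite[Sections IX.4 and IX.8]{hlw}. It is a
formal series $\hat H+\tau^2\hat H_2+\tau^4\hat H_4+\cdots$, conserved by $\hat\Phi_\tau$ to every
order in $\tau$, whose coefficients are universal linear combinations of iterated Poisson brackets
of $\hat V$ and $\hat v^2/2$. Each $\hat H_{2l}$ is thus a universal polynomial in
$\hat v,\hat V',\hat V'',\dots$. Let $\hat H^{[k]}$ be the truncation at order $k\ge4/\eta$. By
Taylor's formula in $\tau$, on $\{\hat H\le2/\alpha+1\}$,
\[
|\hat H^{[k]}-\hat H|\le C\tau^2,\qquad|\hat H^{[k]}\circ\hat\Phi_\tau-\hat H^{[k]}|\le C\tau^{k+1},
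\]
with $C$ independent of $L$. The same bounds hold at points one step away from this set.

Initially $\hat H\le2/\alpha$. Up to the first exit from the set, and within $L^2/h$ steps, $\hat H$
changes by at most $2C\tau^2+CL^2\sqrt\beta\,\tau^k=o(1/\beta)$. So there is no exit, and
$H_x=\beta\hat H$ changes by $o(1)$. Negative $j$ follow by reversal. Finally,
$|V'(x_j)|\le C\beta$ and $v_j^2\le8\log L+2$, and we use \eqref{eq:leapfrog}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $2i(x)$ be the even integer nearest to $x$, and let $f(q)$ be $2i(x)/L$ truncated to $[-1,1]$.
By symmetry $\pi(f)=0$. Under $\pi$, $x/L$ converges in law to a standard Gaussian $G$, and
$\E[|G|\wedge1]>0.63$. So $\|f\|_1\ge0.62$.

\textbf{If $h\le L^{-\eta}$.} Let $M=\max I-\min I+1$. Since the scheme is static, $M$ is independent
of $z$. On $\mathsf{T}$ we have $\Delta f=0$ by Lemma~\ref{lem:trap}. If $H_x(z)\le4\log L$ and
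$M\le L$, Lemma~\ref{lem:energy} gives $|x_J-x_0|\le M$, whence $|\Delta f|\le3M/L$. The last bound is
trivial if $M>L$. By independence and \eqref{eq:tail},
\begin{equation}\label{eq:slow}
\E|\Delta f|\le\frac{3c(\K)}L\,\tpi(\mathsf{T}^c)+2L^{-3}\le4\,c(\K)\,L^{-1-\alpha+4\eta}.
\end{equation}
By \eqref{eq:triangle}, $e_\K(n)\le1/2$ forces $n\E|\Delta f|\ge0.12$, which gives the claim.

\textbf{If $h>L^{-\eta}$.} Put $s=h\omega>L^\eta$ and $Y_j=\omega y_j$. Then
\[
Y_{\pm1}=(1-s^2/2)Y_0\pm sr_0,\qquad Y_{j+1}+Y_{j-1}=(2-s^2)Y_j .
\]
Let $\mathsf{A}=\{q:|\omega y|\ge s^{-1/2}\}$, so that $\pi(\mathsf{A}^c)\le s^{-(d-1)/2}$. Suppose that
$q_0\in\mathsf{A}$ and $H(z)\le s/128$. Then $s|r_0|\le s^{3/2}/8\le s^2|Y_0|/8$, so
$|Y_{\pm1}|\ge s^2|Y_0|/4\ge s^{3/2}/4$. By the recursion, $|Y_j|$ at least doubles at each further step
in either direction. Hence $H(z_j)\ge|j|s^3/32$ for $j\ne0$.

Balance implies $w_0a_j(z)\le w_j$ almost everywhere. So for almost every such $z$,
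\[
\sum_{j\ne0}a_j(z)\le\sum_{j\ne0}\exp(s/128-|j|s^3/32)\le e^{-s}.
\]
By \eqref{eq:tail} and the exponential tail of $H_y$, we have $\tpi(H>s/128)\le L^{-4+o(1)}$. Therefore
\begin{equation}\label{eq:stuck}
\P(q_0\in\mathsf{A},\,J\ne0)\le L^{-3}.
\end{equation}
Outside an event of probability $\pi(\mathsf{A}^c)+nL^{-3}$, the stationary chain does not move during $n$
iterations. Thus $e_\K(n)\ge0.61-nL^{-3}$, and $e_\K(n)\le1/2$ forces $n\ge L^3/10$.

\textbf{Mixtures.} If $d\ge1+4/\eta$, then $\pi(\mathsf{A}^c)\le L^{-2}$ in the second case, and
\eqref{eq:stuck} gives $\E|\Delta f|\le4L^{-2}$. So \eqref{eq:slow} holds for every $h$. Both sides are
linear under mixing, and we conclude by \eqref{eq:triangle}. \qed

\subsection{Proof of Proposition~\ref{prop:cost}}

Let $s=h\omega\in[1/2,1]$ and $\rho=\lambda/\omega=L^{-2\eta+o(1)}$. On $\mathsf{T}_i$ the dynamics is linear,
with rotation angle $\theta_x=2\arcsin(\rho s/2)$ for $x-\bar x_i$ and $\theta_y=2\arcsin(s/2)$ for each
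coordinate of $y$. As in the Gaussian case \cite{bo}, U-turns are then governed by sines. A coordinate with
angle $\theta$ has position $R\sin(\phi+j\theta)$ and momentum $Rh^{-1}\sin\theta\cos(\phi+j\theta)$. Its
contribution to $(p_a+p_b)^\top(q_b-q_a)$ is
\[
2h^{-1}\sin\theta\;R^2\cos^2\big(\phi+(a+b)\theta/2\big)\,\sin\big((b-a)\theta\big).
\]
The factor $R\cos(\phi+(a+b)\theta/2)$ is nonzero for almost every $z$. Suppose that for some $k$,
\begin{equation}\label{eq:nonresonance}
2^k\le L^{3\eta},\qquad\sin\big((2^k-1)\theta_x\big)<0,\qquad\sin\big((2^k-1)\theta_y\big)<0 .
\end{equation}
Then for almost every $z\in\mathsf{T}$, every interval of $2^k$ integers makes a U-turn, and so $|I|\le2^k$.
Lemma~\ref{lem:trap} gives
\[
c(\KU_h)\le L^{3\eta}+2^{\Km}\tpi(\mathsf{T}^c)\le3L^{1-\alpha+7\eta}.
\]

It remains to show that \eqref{eq:nonresonance} holds for most $s$. Fix $m$, and for $i\in[1:m]$ put
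\[
k_i=\lceil\log_2(1/\rho)\rceil+i\lceil\sqrt\beta\rceil,\qquad N_i=2^{k_i}-1=L^{2\eta+o(1)} .
\]
In the list $1,\rho N_1,\dots,\rho N_m,N_1,\dots,N_m$, the ratio of each term to the previous one tends to
infinity. As functions of $s$, we have $\theta_x'\asymp\rho$, $\theta_x''=O(\rho)$, $\theta_y'\asymp1$ and
$\theta_y''=O(1)$. Let $\Theta$ be a fixed nontrivial integer combination of the $2m$ phases $N_i\theta_x$,
$N_i\theta_y$. One term dominates, so $|\Theta'|\asymp\Lambda$ and $|\Theta''|=O(\Lambda)$ for some
$\Lambda\to\infty$. Integration by parts gives $\int_{1/2}^1e^{\mathrm{i}\Theta}\dd s\to0$.

By Weyl's criterion the $2m$ phases are asymptotically independent and uniform on the circle. The
proportion of $s$ for which no $k_i$ satisfies \eqref{eq:nonresonance} therefore tends to $(3/4)^m$. Since
$m$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:poincare}}

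Write $\Dir=\Dir_{\KU_h}(f)$ and $A=\beta^{1/4}$, so that $A\to\infty$ and $e^{O(A^2)}=L^{o(1)}$. For
$|i|\le AL$ let
\[
\mathsf{G}_i=[2i-1/A,\,2i+1/A]\times[-A/\omega,A/\omega]^{d-1},\qquad\mathsf{G}=\bigcup_{|i|\le AL}\mathsf{G}_i .
\]
Under $\pi$ the variables $\sqrt\beta\operatorname{dist}(x,2\Z)$, $x/L$ and $\omega y$ are tight. As
$1/A=A/\sqrt\beta$, it follows that $\pi(\mathsf{G}^c)\to0$. On $\mathsf{G}$ we have $U=O(A^2)$ and
$h|\nabla U|=O(A)$. The density of $\pi$ is everywhere at most $C/Z$. Let $\mu_i$ be the Lebesgue mean of $f$ on
$\mathsf{G}_i$, and let $g=\sum_i\mu_i\1_{\mathsf{G}_i}$.

Pairs of consecutive points control $f$ within each well, and long orbits compare different wells.

\begin{lemma}\label{lem:local}
$\|(f-g)\1_\mathsf{G}\|_2^2\le L^{4\eta+o(1)}\,\Dir$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:dirichlet} with $k=1$ gives $\Dir\ge\frac14\int(w_0\wedge w_1)(f_0-f_1)^2\dd z$. Change
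variables from $p_0$ to $q_1$, so that $\dd z=h^{-d}\dd q_0\dd q_1$. If $q_0,q_1\in\mathsf{G}_i$ and
$|q_0-q_1|\le(d+1)h$, then $|p_0|,|p_1|=O(A)$ by \eqref{eq:leapfrog}, and $w_0\wedge w_1\ge L^{-o(1)}/Z$. Hence
\[
\Dir\ge\frac{L^{-o(1)}}{Zh^d}\sum_i\mathcal{I}_i,\qquad
\mathcal{I}_i=\iint_{\mathsf{G}_i^2}\1\{|q-q'|\le(d+1)h\}\,(f(q)-f(q'))^2\dd q\dd q' .
\]
Cut $\mathsf{G}_i$ into $m\le\omega L^{o(1)}$ congruent boxes with sides in $[h/2,h]$ and common volume $b$. Points
in boxes that share a face are within distance $(d+1)h$. Join any two boxes by a simple path of at most $m$
adjacent boxes, and choose an independent uniform point in each. By the Cauchy--Schwarz inequality, the mean
of $(f(q)-f(q'))^2$ over the two boxes is at most $mb^{-2}\mathcal{I}_i$. This also holds when the two boxes
coincide. Averaging over pairs of boxes,
\[
\int_{\mathsf{G}_i}(f-\mu_i)^2\dd q\le\frac{mb}2\,mb^{-2}\mathcal{I}_i\le2^dm^2h^{-d}\mathcal{I}_i .
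\]
Multiply by $C/Z$ and sum over $i$.
\end{proof}

Let $T=8AL/\sqrt{\eta\beta}$ and choose $k$ with $T\le2^kh<2T$. Then $2^k=L^{1+2\eta+o(1)}$, so $k\le\Km$. Define
\[
\mathsf{R}=\big\{z:\ -4AL\le x\le-3AL,\ \ v>0,\ \ 0\le H_x-(\tfrac12+\eta)\beta\le1,\ \ H_y\le1\big\}.
\]
For these $x$ we have $V(x)\le\beta/2+8A^2$, and the allowed values of $v$ form an interval of length at least
$1/(2\sqrt\beta)$. By \eqref{eq:normalization}, $\Leb(\mathsf{R})\ge L^{-o(1)}Z$.

\begin{lemma}\label{lem:running}
If $z\in\mathsf{R}$, then $B_k$ is admissible, the positions $(q_j)_{j\in B_k}$ meet every $\mathsf{G}_i$, and
$w_j\ge w_*:=e^{-6}L^{-\alpha-2\eta}/Z$ for all $j\in B_k$.
\end{lemma}
\begin{proof}
The quantity $(1-h^2\omega^2/4)\omega^2|y|^2+|r|^2$ is conserved and is at most $2$. So $|\omega y_j|\le2$ and
$|r_j|\le2$. By Lemma~\ref{lem:energy}, $|H_x(z_j)-(1/2+\eta)\beta|\le2$ and $|x_j|=O(AL)$ for $j\in B_k$. This
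gives the bound on $w_j$.

It also gives $V(x_j)\le\beta/2+O(A^2)$, whence $v_j^2\ge3\eta\beta/2$. Since $v_{j+1}-v_j=o(1)$, the momentum $v_j$
stays positive. Therefore
\[
v_j\ge\sqrt{\eta\beta},\qquad h\sqrt{\eta\beta}\le x_{j+1}-x_j\le3h\sqrt{\log L}\le1/A .
\]
The orbit runs from $x\le-3AL$ to $x\ge3AL$ with $|y_j|\le A/\omega$, so it meets every $\mathsf{G}_i$. For $a<b$ in
$B_k$ and $j\in\{a,b\}$,
\[
p_j^\top(q_b-q_a)\ge h\eta\beta-8/\omega\ge h(\eta\beta-16)>0 ,
\]
so no subinterval makes a U-turn.
\end{proof}

Let $\bar\mu\in[-1,1]$ be the arithmetic mean of the $\mu_i$, and let $\Sigma=\sum_i(\mu_i-\bar\mu)^2$. Take
$z\in\mathsf{R}$ and let $t$ be the minimizer in $D_{B_k}(z)$. By Lemma~\ref{lem:running},
\[
w_*\Sigma\le\sum_{j\in B_k}w_j\1_\mathsf{G}(q_j)\big(g(q_j)-t\big)^2
\le2D_{B_k}(z)+2\sum_{j\in B_k}w_j\1_\mathsf{G}(q_j)\big(f(q_j)-g(q_j)\big)^2 .
\]
Integrate over $\mathsf{R}$ and divide by $2^k$. As $\Phi_h$ preserves volume, each term of the last sum has
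integral at most $\|(f-g)\1_\mathsf{G}\|_2^2$. Proposition~\ref{prop:dirichlet} and Lemma~\ref{lem:local} yield
\[
2^{-k}\Leb(\mathsf{R})\,w_*\Sigma\le2F_k+2\|(f-g)\1_\mathsf{G}\|_2^2\le L^{4\eta+o(1)}\Dir .
\]
The factor in front of $\Sigma$ is at least $L^{-1-\alpha-4\eta-o(1)}$. Also $\pi(\mathsf{G}_i)\le L^{-1+o(1)}$ by
\eqref{eq:normalization}. Hence
\[
\|(g-\bar\mu)\1_\mathsf{G}\|_2^2\le L^{-1+o(1)}\Sigma\le L^{\alpha+8\eta+o(1)}\Dir .
\]
Using Lemma~\ref{lem:local} once more,
\[
\|f-\pi(f)\|_1\le2\|f-\bar\mu\|_1\le2\|(f-\bar\mu)\1_\mathsf{G}\|_2+4\pi(\mathsf{G}^c)
\le\big(L^{\alpha+9\eta}\Dir\big)^{1/2}+4\pi(\mathsf{G}^c).
\]
This is the claim, with $\zeta_L=4\pi(\mathsf{G}^c)$. \qed

\end{document}
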